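\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\B}{\mathcal B}
\newcommand{\Si}{\mathring S}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cls}{\mathfrak M(\gamma,\theta)}
\newcommand{\tree}{\mathsf T}

\title{Alternating Policy Iteration for Multiscale Markov Decision Problems:\\ Exact Convergence Region, Rates, and Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov decision process (MDP) made of clusters joined by bottleneck states can be solved by alternating local policy iteration in the clusters with $N$ averaging sweeps over the bottlenecks. The main theorem of Bouvrie and Maggioni (2012) asserts that this algorithm converges from any initial condition when $\gamma^N<1/2$, where $\gamma$ is the largest discount factor. We determine exactly when it converges, for every $\gamma$, every $N\le\infty$ and every policy blending parameter $\lambda$, critical cases included. The answer is given by a single number, the gain of a pass, which we characterize by an optimal stopping recursion. One sweep suffices at every discount, and any number of sweeps is safe when $\lambda\le(1-\gamma)/\gamma$. Additional sweeps can, however, destroy convergence. With greedy updates the exact condition is $\gamma^2+\dots+\gamma^{N+1}<1$, and a four-state example refutes the earlier theorem for every $N\ge3$. We give explicit geometric error bounds, whose rate is optimal for greedy updates and near the threshold. Finally, we show that one extra comparison per bottleneck makes the algorithm converge for all parameter values.
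\end{abstract}

\section{Introduction}

Large planning problems often consist of clusters of states that communicate through a few bottlenecks. Once values are assigned to the bottlenecks, each cluster is a small problem of its own. \citet{BM} built a multiscale framework on this observation. Their solution algorithm takes initial bottleneck values from a compressed problem and then alternates between policy iteration inside the clusters and $N$ sweeps of local averaging on the bottlenecks. Each greedy policy is blended, with weight $\lambda\in(0,1]$, into the previous policy.

The initial data come from compression, or from another task, and need not satisfy the inequality under which asynchronous policy iteration is classically known to converge. A guarantee for arbitrary initial conditions is therefore needed. The main theorem of \citet[Section~3.3.4]{BM} states one, without a rate: the values converge to the optimal value function provided that
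\begin{equation}\label{eq:BM}
\gamma^N<\tfrac12 ,
\end{equation}
where $\gamma$ is the largest discount factor. This calls for about $0.69/(1-\gamma)$ sweeps in every pass.

This paper replaces \eqref{eq:BM} by a necessary and sufficient condition. There are two main contributions:
\begin{itemize}
\item We find the exact convergence region of the unmodified algorithm in the parameters $(\gamma,N,\lambda)$, and give explicit error bounds (Theorem~\ref{thm:main}).
\item We show that a safeguard applied only at the bottlenecks gives geometric convergence for all $(\gamma,N,\lambda)$ (Theorem~\ref{thm:safe}).
\end{itemize}

The region is described by a number $\kappa$, the {\em gain} of a pass. The algorithm converges on all problems if and only if $\kappa<1$, or $\kappa=1$ and $\lambda<1$. Table~\ref{tab} lists cases in which the criterion has a closed form. The gain also accounts for the discount accumulated while crossing a cluster, so that the region is larger for problems whose clusters take longer to cross.

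\begin{table}[h]
\centering
\begin{tabular}{c|c|c}
Sweeps & Blending & Convergence on all problems\\ \hline
$N=1$ & any $\lambda$ & always\\
any $N$ & $\lambda\le(1-\gamma)/\gamma$ & always\\
any $N$ & $\lambda=1$ & if and only if $\gamma^2+\dots+\gamma^{N+1}<1$\\
$N=2$ & $\lambda<1$ & if and only if $\gamma^2(1+\lambda\gamma)\le1$\\
$N=\infty$ (exact update) & $\lambda<1$ & if and only if $\gamma^2+\lambda\gamma\le1$
\end{tabular}
\caption{Special cases of Theorem~\ref{thm:main}.}
\label{tab}
\end{table}

Condition \eqref{eq:BM} thus turns out to be neither necessary nor sufficient. The cheapest choice, $N=1$, which \eqref{eq:BM} excludes for $\gamma\ge1/2$, always converges. On the other hand, when $\lambda=1$ and $\gamma\ge1/\sqrt2$, every $N$ that \eqref{eq:BM} allows leads to a cycle on a problem with four states. This can happen even if the compressed problem supplies the exact optimal bottleneck values.

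The reason is that sweeps evaluate actions chosen on the basis of interior values that may be wrong. Further sweeps amplify the effect of a poor choice, and the clusters then carry it to other bottlenecks. Blending limits the amplification by tying consecutive policies together. Most of our work goes into computing the worst amplification compatible with this tie, and into building finite problems that sustain it forever.

Section~\ref{sec:prelim} fixes definitions and states the algorithm. Section~\ref{sec:main} introduces the gain and proves the main theorem, with proofs of the supporting results collected in the Appendix. Section~\ref{sec:safe} treats the safeguard, and Section~\ref{sec:examples} gives two small examples. We compare with earlier work in Section~\ref{sec:related} and list open problems in Section~\ref{sec:discussion}.

\section{Background and Preliminaries}\label{sec:prelim}

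We recall the setting of \citet{BM}, and add one parameter describing the clusters.

\subsection{Markov Decision Processes}

An MDP $(S,A,P,R,\Gamma)$ has finite state and action sets, transition probabilities $P(s,a,s')$, rewards $R(s,a,s')$ and discount factors $\Gamma(s,a,s')\in(0,1)$. The feasible actions may depend on the state. We assume $\Gamma\le\gamma<1$ on all transitions of positive probability. For a stochastic policy $\pi$, put
\[
(T_\pi V)(s)=\sum_{a,s'}\pi(s,a)P(s,a,s')\bigl[R(s,a,s')+\Gamma(s,a,s')V(s')\bigr],\qquad TV=\max_\pi T_\pi V .
\]
The optimal value function $V^*$ is the unique fixed point of $T$. A policy $g$ is {\em greedy} for $V$ if $T_gV=TV$. The linear part of $T_\pi$ is a non-negative matrix $K^\pi$ with row sums at most $\gamma$.

\subsection{Bottlenecks and Excursions}

Fix a nonempty set $\B\subseteq S$ of {\em bottlenecks}, and let $\Si=S\setminus\B$ be the {\em interior}. The connected components of $\Si$, in the graph of all possible transitions, are the interiors of the clusters. Listing the bottlenecks first, write
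\[
K^\pi=\begin{pmatrix}B^\pi&C^\pi\\ D^\pi&Q^\pi\end{pmatrix},\qquad H^\pi=(I-Q^\pi)^{-1}D^\pi .
\]
The entry $(H^\pi\one)(s)\le\gamma$ is the expected discount accumulated on the way from $s\in\Si$ to $\B$.

For $0<\theta\le\gamma^2$, let $\cls$ be the class of problems (MDPs together with bottleneck sets) such that
\begin{equation}\label{eq:theta}
\sum_{s'\in\Si}P(s,a,s')\Gamma(s,a,s')(H^\pi\one)(s')\le\theta\sum_{s'\in\Si}P(s,a,s')
\end{equation}
for all $s\in\B$, $a$ and $\pi$. In words, an excursion from $\B$ through the interior and back has expected discount at most $\theta$. The class $\mathfrak M(\gamma,\gamma^2)$ contains {\em every} problem with discounts at most $\gamma$. If all excursions take at least $m$ steps, one may take $\theta=\gamma^m$.

\subsection{The Alternating Algorithm}

Algorithm~\ref{alg} restates Steps (4)--(10) of Algorithm~2 in \citet{BM}. There the vector $v_0$ solves a compressed MDP; here it is arbitrary.

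\begin{algorithm}[h]
\caption{Alternating interior-boundary policy iteration.}\label{alg}
Given $N\in\{1,2,\dots,\infty\}$, $\lambda\in(0,1]$, values $v_0\in\R^\B$ and a policy $\pi=\pi_0$, perform passes $k=0,1,\dots$ as follows.
\begin{enumerate}\itemsep0pt
\item Solve $V=T_\pi V$ on $\Si$ with $V=v_k$ on $\B$. Then set $\pi\gets\lambda g+(1-\lambda)\pi$ on $\Si$, with $g$ greedy for $V$. Optionally repeat this step finitely many times. Call the last value function $V^k$.
\item Set $\pi\gets\lambda g+(1-\lambda)\pi$ on $\B$, with $g$ greedy for $V^k$.
\item Starting from $V^k$, apply $N$ times the sweep $V|_\B\gets(T_\pi V)|_\B$, keeping the interior values fixed. If $N=\infty$, solve $V=T_\pi V$ on $\B$ exactly. Call the result $v_{k+1}$.
\end{enumerate}
\end{algorithm}

A {\em run} is an execution from any pair $(v_0,\pi_0)$, with any resolution of ties and any numbers of repetitions in Step~1. The function held at the end of pass $k$ agrees with $V^{k+1}$ on $\B$ and with $V^k$ on $\Si$, so it is enough to study the sequence $V^k$.

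\subsection{Notation}\label{sec:notation}

Vector inequalities are entrywise, $\|\cdot\|$ is the maximum norm, and $x^+$ and $x^-$ are the positive and negative parts of $x$. We put
\[
\mu=1-\lambda,\qquad h=\sum_{0\le j<N}\gamma^j,\qquad \rho_0=1-\lambda(1-\gamma)\ge\gamma,\qquad
\epsilon_0=\max_{s\in\B}\,(V^0-T_{\pi_0}V^0)^+(s).
\]
It is convenient to work with the {\em regret} $x=V^*-V$. In this variable $T_\pi$ and $T$ become
\[
F_\pi x=c^\pi+K^\pi x,\qquad Fx=\min_\pi F_\pi x,\qquad\text{where } c^\pi=V^*-T_\pi V^*\ge0 .
\]
Since $c^\pi=0$ for an optimal policy, $Fx\le\gamma\|x^+\|\one$.

\section{Convergence of Alternating Policy Iteration}\label{sec:main}

The analysis has three steps, each described in its own subsection:
\begin{enumerate}\itemsep0pt
\item[{\em Step 1}] {\bf Reduce} the error of a run to a non-negative linear recursion on the bottlenecks.
\item[{\em Step 2}] {\bf Bound} the growth of this recursion by the value of an optimal stopping problem.
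\item[{\em Step 3}] {\bf Realize} nearly optimal stopping rules by actual MDPs.
\end{enumerate}
These are combined in Section~\ref{sec:theorem}. The proofs for the three steps are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\subsection{{\em Step 1:} Reduction to a Linear Recursion}

Consider non-negative $\B\times\B$ matrices $B_k,G_k,E_k$ and vectors $\alpha_k\in[0,1]^\B$, for $k\ge1$, with
\begin{equation}\label{eq:constraints}
B_{k+1}=\mu B_k+\lambda G_k,\qquad G_k\one\le\gamma\one,\qquad B_k\one\le\gamma(\one-\alpha_k),\qquad E_k\one\le\theta\alpha_k .
\end{equation}
In a run, $B_k$ and $G_k$ describe direct transitions between bottlenecks under the current and the greedy policy, $E_k$ describes excursions, and $\alpha_k$ is the probability of starting an excursion. Put $W_k=\sum_{0\le j<N}B_k^j$, read $B_k^\infty$ as $0$, and define
\begin{equation}\label{eq:linear}
z_0=\epsilon_0\one,\qquad d_k=W_kz_{k-1},\qquad z_k=B_k^Nz_{k-1}+E_kd_k .
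\end{equation}
The vector $d_k$ will bound the amount by which the bottleneck values can drop in one pass.

\begin{proposition}\label{prop:reduce}
For every run on a problem in $\cls$ there are data satisfying \eqref{eq:constraints} such that, for all $k$,
\[
\|V^k-V^*\|\le\rho_0^k\|V^0-V^*\|+\sum_{i=1}^k\rho_0^{k-i}\|d_i\| .
\]
\end{proposition}

\subsection{{\em Step 2:} The Gain of a Pass}

Let $N<\infty$, and fix a trial rate $\rho\ge\gamma$. For $w=(w_0,\dots,w_{N-1})\in\R_+^N$, let $w^{>r}$ be $w$ with the entries $w_0,\dots,w_r$ set to zero. Consider the equations
\begin{equation}\label{eq:Psi}
\begin{aligned}
\Psi_r(w)&=\max\bigl\{w_r,\ \gamma\Psi_{r+1}(w-\lambda w^{>r})\bigr\}+\lambda\gamma\,\Psi_{r+1}(w^{>r}),\qquad 0\le r<N,\\
\Psi_N(w)&=\rho^{-1}\Psi_0(w).
\end{aligned}
\end{equation}
Start from $\Psi^0=0$, and obtain $\Psi^{n+1}_r$ by inserting $\Psi^n_{r+1}$ in the first line, always with $\Psi^n_N=\rho^{-1}\Psi^n_0$. The iterates increase with $n$, and we let $\Psi$ be their limit. Define
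\[
\Phi(\rho)=\begin{cases}\Psi_0(\one)&N<\infty,\\ 1/(1-\lambda\gamma)&N=\infty,\end{cases}
\qquad\qquad \kappa=\theta\,\Phi(1).
\]
We call $\kappa$ the {\em gain}. It depends only on $(\gamma,\theta,N,\lambda)$.

To interpret \eqref{eq:Psi}, expand $d_k$ as a sum over paths that stay in $\B$ until they start an excursion. The $N$ terms of $W_k$ give $N$ families of paths, with weights $w_j$. At a step numbered $r$ modulo $N$, the families $j>r$ use a policy one pass more recent than the others, so a fraction $\lambda$ of their weight can be sent to a different state. This is the last term. The maximum is the choice between starting an excursion now and remaining in $\B$.

\begin{lemma}\label{lem:Psi}
The limit $\Psi$ solves \eqref{eq:Psi}, and $w_r\le\Psi_r(w)\le\|w\|_1$ for $r<N$. The function $\Phi$ is non-increasing on $[\gamma,\infty)$ and continuous on $(\gamma,\infty)$, and
\begin{equation}\label{eq:sandwich}
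\sum_{0\le j<N}(\lambda\gamma)^j\le\Phi(\rho)\le h .
\end{equation}
In particular, $\Phi\equiv h$ if $\lambda=1$ or $N=1$.
\end{lemma}

\begin{proposition}\label{prop:gain}
Assume \eqref{eq:constraints} and \eqref{eq:linear}.
\begin{enumerate}\itemsep0pt
\item[(a)] If $\rho\ge\gamma$ and $\theta\Phi(\rho)<\rho$, then $\|d_k\|\le h\epsilon_0\rho^k/(\rho-\theta\Phi(\rho))$ for all $k\ge1$.
\item[(b)] If $\kappa=1$ and $\lambda<1$, then $d_k\to0$.
\end{enumerate}
\end{proposition}

\subsection{{\em Step 3:} Problems that Attain the Gain}

The constraints \eqref{eq:constraints} ignore the fact that $G_k$ must be greedy for fixed rewards. The next result shows that this does not change the threshold.

\begin{proposition}\label{prop:realize}
Let $\gamma\le\rho\le1$ and $\theta\Phi(\rho)>\rho$.
\begin{enumerate}\itemsep0pt
\item[(a)] There is $c>0$ such that, for every $k\ge1$, some run on a problem in $\cls$ with $|R|\le1$ and $\|v_0\|\le1$ has $\|V^k-V^*\|\ge c\rho^k$.
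\item[(b)] If $\rho=1$, there are a problem in $\cls$ and an initial pair from which no run has a limit.
\end{enumerate}
The problems have deterministic transitions and at most two actions per state. When $\theta=\gamma^2$, all their discount factors equal $\gamma$.
\end{proposition}

\subsection{Proof of Convergence}\label{sec:theorem}

Let $\mathcal E_k$ be the supremum of $\|V^k-V^*\|$ over all runs on problems in $\cls$ with $|R|\le1$ and $\|v_0\|\le1$. Put
\[
\rho_*=\inf\{\rho\ge\rho_0:\ \theta\Phi(\rho)<\rho\}.
\]

\begin{theorem}\label{thm:main}
Fix $\gamma\in(0,1)$, $\theta\in(0,\gamma^2]$, $N\in\{1,2,\dots,\infty\}$ and $\lambda\in(0,1]$.
\begin{enumerate}
\item[(i)] Every run of Algorithm~\ref{alg} on every problem in $\cls$ converges to $V^*$ if and only if
\[
\kappa<1,\qquad\text{or}\qquad\kappa=1\ \text{ and }\ \lambda<1 .
\]
\item[(ii)] For every $\rho\ge\rho_0$ with $\theta\Phi(\rho)<\rho$, every such run satisfies
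\begin{equation}\label{eq:rate}
\|V^k-V^*\|\le\rho^k\left(\|V^0-V^*\|+\frac{k\,h\,\epsilon_0}{\rho-\theta\Phi(\rho)}\right).
\end{equation}
One can take $\rho<1$ if and only if $\kappa<1$.
\item[(iii)] Suppose $\kappa<1$. If $\lambda=1$ or $\rho_*>\rho_0$, then $\lim_k\mathcal E_k^{1/k}=\rho_*$. For $\lambda=1$ this rate is $\max\{\gamma,\theta h\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Inserting Proposition~\ref{prop:gain}(a) into Proposition~\ref{prop:reduce} gives \eqref{eq:rate}. If $\kappa<1$, then $\theta\Phi(\rho)<\rho$ for $\rho$ close to $1$, by continuity. Conversely, $\theta\Phi(\rho)<\rho<1$ implies $\kappa<1$, by monotonicity. This proves (ii), and convergence when $\kappa<1$.

If $\kappa=1$ and $\lambda<1$, convergence follows from Propositions~\ref{prop:reduce} and~\ref{prop:gain}(b). If $\kappa>1$, Proposition~\ref{prop:realize}(b) gives a run with no limit. If $\kappa=1$ and $\lambda=1$, then $\theta h=1$, and Section~\ref{sec:four} exhibits a run of period two. This proves (i).

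For (iii), the normalization bounds $\|V^0-V^*\|$ and $\epsilon_0$ by $2/(1-\gamma)$, so (ii) gives $\limsup\mathcal E_k^{1/k}\le\rho_*$. If $\rho_0\le\rho<\rho'<\rho_*$, then $\theta\Phi(\rho)\ge\theta\Phi(\rho')\ge\rho'>\rho$, and Proposition~\ref{prop:realize}(a) gives $\liminf\mathcal E_k^{1/k}\ge\rho$. This settles the case $\rho_*>\rho_0$. If $\lambda=1$, then $\rho_0=\gamma$ and $\Phi\equiv h$, so $\rho_*=\max\{\gamma,\theta h\}$. The remaining case $\rho_*=\gamma$ is covered by the example in Section~\ref{sec:chain}.
\end{proof}

\subsection{Explicit Thresholds}

Taking $\theta=\gamma^2$ places no restriction on the clusters. The following statements are proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor}
Let $\theta=\gamma^2$. Call $(\gamma,N,\lambda)$ {\em convergent} if every run on every problem with discounts at most $\gamma$ converges to $V^*$.
\begin{enumerate}\itemsep0pt
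\item[(a)] If $N=1$, or if $\lambda\le(1-\gamma)/\gamma$, the triple is convergent and $\rho_*=\rho_0$.
\item[(b)] For $\lambda=1$, it is convergent if and only if $\gamma^2+\dots+\gamma^{N+1}<1$.
\item[(c)] Let $\lambda<1$. For $N=2$, it is convergent if and only if $\gamma^2(1+\lambda\gamma)\le1$. For $N=\infty$, it is convergent if and only if $\gamma^2+\lambda\gamma\le1$.
\item[(d)] For $2\le N<\infty$, it is convergent if $\gamma^N(1+\lambda)^{N-1}<1$. This is sharp to first order: for fixed $N$ and $a$, with $\lambda=a(1-\gamma)$ and $\gamma$ close enough to $1$, the triple is convergent if $a<N/(N-1)$ and is not if $a>N/(N-1)$.
\end{enumerate}
\end{corollary}

For greedy updates, the critical discount is about $0.755$ when $N=2$ and about $0.682$ when $N=3$. It decreases to $(\sqrt5-1)/2$ as $N\to\infty$. For $\gamma$ near $1$, the exact update tolerates $\lambda\approx2(1-\gamma)$, while three sweeps tolerate only $\lambda\approx\frac32(1-\gamma)$. The region is therefore not monotone in $N$, and neither bound in \eqref{eq:sandwich} describes it in general.

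\subsection{Complexity Analysis}

The bound \eqref{eq:rate} does not involve the numbers of states, actions or clusters. For example, let $N=1$, $|R|\le1$ and $\|v_0\|\le1$. Taking $\rho=(1+\rho_0)/2$ shows that the error is at most $\varepsilon\in(0,1)$ after
\[
O\!\left(\frac1{\lambda(1-\gamma)}\log\frac2{\lambda(1-\gamma)\varepsilon}\right)
\]
passes. Each pass needs one linear solve per cluster, one policy update and one sweep. The case $N=1$ covers the variants \texttt{oo} and \texttt{co} that \citet{BM} tested at discounts such as $0.96$ and $0.99$, outside the range of \eqref{eq:BM}.

\section{A Safeguarded Bottleneck Update}\label{sec:safe}

One may want greedy updates together with many sweeps, or with an exact solve. This is possible if the later sweeps are not allowed to lower the result of the first. Replace Step~3 of Algorithm~\ref{alg} by
\begin{equation}\label{eq:safe}
v_{k+1}(s)=\max\{v^{(1)}(s),\,v^{(N)}(s)\},\qquad s\in\B,
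\end{equation}
where $v^{(j)}$ is the result of $j$ ordinary sweeps. The idea of comparing with the value obtained at the last improvement is due to \citet{BY10}. Here the comparison is needed only once per pass and only on $\B$, and the cluster problems remain linear systems.

\begin{theorem}\label{thm:safe}
With the update \eqref{eq:safe}, for all $\gamma$, $N$ and $\lambda$, every run satisfies
\[
\|V^k-V^*\|\le\rho_0^k\|V^0-V^*\|+k\rho_0^{k-1}\epsilon_0 .
\]
The number $N\in\{1,2,\dots,\infty\}$ may change from pass to pass.
\end{theorem}

The proof is in Appendix~\ref{app:safe}.

\section{Examples}\label{sec:examples}

Both examples use $\lambda=1$ and have $V^*=0$. We describe them by costs, which are the negatives of the rewards.

\subsection{A Cycle with Four States}\label{sec:four}

Place states $s_1,s_2,s_3,s_4$ on a directed cycle, with $\B=\{s_1,s_3\}$. At each state, \texttt{move} goes to the next state at cost $0$, and \texttt{stay} remains in place at cost $1$. Costs depend only on the action, and all discounts equal $\gamma$. Assume $\gamma^2h>1$.

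\medskip\noindent{\em The Orbit:}
Suppose a pass begins with regrets $(m,0)$ at $(s_1,s_3)$, where $\gamma^{-2}<m\le1/(1-\gamma)$, and with the policy \texttt{move} on the interior. Step~1 gives $x(s_2)=0$ and $x(s_4)=\gamma m$. Both are less than $1/(1-\gamma)$, so \texttt{move} remains strictly greedy at $s_2$ and $s_4$. At $s_1$, \texttt{move} has regret $0$ and is chosen. At $s_3$, \texttt{move} has regret $\gamma^2m>1$ and \texttt{stay} has regret $1$, so \texttt{stay} is chosen. The sweeps then give $(0,h)$. By symmetry, the regrets alternate between $(0,h)$ and $(h,0)$ from then on.

\medskip\noindent{\em Starting from a Coarse Solution:}
The orbit is reached under the hypotheses of the theorem of \citet{BM}, including its initialization by compression. Compress with respect to the optimal policy, which always moves. All coarse rewards vanish, so $v_0=V^*|_\B$. Let $\pi_0$ stay at $s_4$ and move elsewhere, and do not repeat Step~1. The first evaluation gives $x(s_4)=1/(1-\gamma)$ and $x=0$ elsewhere. The greedy policy moves everywhere except at $s_3$, where $\gamma/(1-\gamma)>1$. The pass ends at $(0,h)$.

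Repeating Step~1 does not rescue the theorem. Let $\pi_0$ always move, and compress with respect to the policy that stays at $s_1$ and moves elsewhere. In that paper, restriction to a cluster turns transitions leaving it into self-loops. In the cluster $\{s_1,s_2,s_3\}$ the state $s_3$ therefore has a free loop, and the coarse regrets are $(1/(1-\gamma),0)$. The run enters the same orbit, however often Step~1 is repeated.

In both cases the boundary of each cluster is reachable under the compression policy. All comparisons are strict, and for fixed policies a pass does not increase distances in the maximum norm. The failure therefore persists if the initial and compression policies are mixed with a small amount of the uniform policy.

If $\gamma\ge1/\sqrt2$, then \eqref{eq:BM} forces $N\ge3$, and so $\gamma^2h\ge\gamma^2+\gamma^3+\gamma^4>1.1$. Thus every $N$ allowed by \eqref{eq:BM} fails at these discounts. The choice $\gamma=1/\sqrt2$ gives a counterexample for each $N\ge3$. For $N\le2$, condition \eqref{eq:BM} implies $\kappa\le\gamma^2h<1$, and the earlier statement is correct.

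\medskip\noindent{\em The Critical Case:}
Suppose instead that $\theta h=1$, and give the moves out of $s_2$ and $s_4$ the discount $\theta/\gamma$. The problem lies in $\cls$. From $(h,0)$ the choices are as before, except that the two actions at $s_3$ are tied. If ties go to \texttt{stay}, the run has period two.

\subsection{A Chain}\label{sec:chain}

Let $0<\rho<\gamma$, and let $s_0,\dots,s_n$ all be bottlenecks, with $s_0$ absorbing at no cost. From $s_i$, $i\ge1$, one may step to $s_{i-1}$ for free or jump to $s_0$ at cost $\rho^i$. Start with regret $0$ at $s_0$ and $\rho^i$ at $s_i$. Since $\gamma\rho^{i-1}>\rho^i$, a state jumps until its lower neighbor has regret $0$. By induction, $V^k$ has regret $0$ at $s_0,\dots,s_k$ and $\rho^i$ at $s_i$ for $i>k$. Taking $n>k$ and $\rho\uparrow\gamma$ gives $\mathcal E_k\ge\gamma^{k+1}$, for every $N$ and $\theta$.

\section{Related Work}\label{sec:related}

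Two features separate Theorem~\ref{thm:main} from the results we know of:
\begin{itemize}\itemsep0pt
\item Exactness: earlier work gives sufficient conditions, counterexamples or modified algorithms. We give the whole convergence region of the original algorithm.
\item Blending: the region accounts for the interaction between a fixed blending weight and an incomplete, non-uniform evaluation.
\end{itemize}

\subsection{Multiscale and Decomposition Methods}

The algorithm and the question are those of \citet{BM}. Their proof bounds the influence of old values after $N$ updates by $\gamma^N$. This is valid for $N$ applications of $T_\pi$ at all states. In a bottleneck sweep, however, the interior is frozen. A path that enters it is stopped after one step and carries the discount $\gamma$, whatever $N$ may be.

Iterative decomposition of MDPs goes back at least to \citet{DL}. \citet{Festa} proves convergence of a method that alternates between subdomains and interfaces, and solves the control problem on each to optimality. Such a method is a composition of monotone maps, and the oscillations studied here do not arise in it.

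\subsection{Asynchronous Policy Iteration}

\citet{WB} showed that asynchronous policy iteration can cycle. They also gave sufficient conditions for convergence, including the one for multi-step backups that \eqref{eq:BM} was modeled on. Our constructions borrow from their examples the idea of an error that travels around a ring. In our setting the order of the updates is dictated by the algorithm, and for $\lambda<1$ a state never entirely forgets an action, so the timing has to be built into the MDP.

Convergence under the initial condition $T_{\pi_0}V^0\ge V^0$ is classical \citep{WB,BT}, and corresponds to $\epsilon_0=0$ in Proposition~\ref{prop:reduce}. \citet{BY10,BY12} remove this condition, for very general asynchronous schedules, by changing the evaluation step. Theorem~\ref{thm:safe} adapts their device. Recently, \citet{Chen} gave a cycling example for Monte Carlo optimistic policy iteration with non-uniform sampling and vanishing step sizes, which is a different algorithm.

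\subsection{Modified and Conservative Policy Iteration}

Following one sign of the Bellman residual, as we do in Step~1, is a standard technique for synchronous modified and optimistic policy iteration; see \citet{Tsitsiklis}, \citet{CR} and \citet{Scherrer}. The blended update is that of conservative policy iteration \citep{KL}. \citet{BR} prove the rate $\rho_0$ for it when every policy is evaluated exactly on the whole statespace. Corollary~\ref{cor}(a) and Theorem~\ref{thm:safe} obtain the same rate from local solves and arbitrary initial values.

\section{Discussion}\label{sec:discussion}

We have determined when alternating interior-boundary policy iteration converges on all problems. Three choices are safe at every discount: a single sweep, a blending weight of at most $(1-\gamma)/\gamma$, or the safeguard \eqref{eq:safe}. The following questions are not settled here.

\subsection{Rates and Initial Conditions}

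When $\lambda<1$ and $\rho_*=\rho_0$, we have not shown that the rate $\rho_0$ is attained. Also, the problems of Proposition~\ref{prop:realize} use specially prepared initial pairs, and only for the four-state example did we obtain the initial values by compression. Particular compression schemes may have larger convergence regions.

\subsection{Other Bottleneck Updates}

Our sweeps update all bottlenecks simultaneously. Updating them one at a time, in place, does not affect the four-state example or the case $N=\infty$, but may change the region for finite $N$. Updating by recompression, which \citet{BM} also consider, is outside both their theorem and ours.

\appendix

\section{Upper bounds}\label{app:upper}

\subsection{The linear recursion: Proof of Proposition~\ref{prop:reduce}}\label{app:reduce}

Let $x_k=V^*-V^k$, $\xi_k=Fx_k-x_k$ and $\Delta=x_{k+1}-x_k$. Superscripts $b$ and $q$ denote restriction to $\B$ and to $\Si$. Let $\pi_k$ be the policy on $\B$ at the start of pass $k$. Put $B_k=B^{\pi_k}$ and $C_k=C^{\pi_k}$, and let $\alpha_k(s)$ be the probability of moving from $s$ into $\Si$ under $\pi_k$. Let $G_k=B^g$ for the greedy policy $g$ in Step~2 of pass $k$.

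\medskip\noindent{\em Interior.}
The function $x_k$ satisfies $F_\sigma x_k=x_k$ on $\Si$, where $\sigma$ is the policy last evaluated. Hence $\xi_k^q\le0$, and the blended policy $\sigma'$ that follows has $(F_{\sigma'}x_k-x_k)^q=\lambda\xi_k^q$. The first evaluation in pass $k+1$ therefore changes the interior regret by
\[
(I-Q^{\sigma'})^{-1}\lambda\xi_k^q+H^{\sigma'}\Delta^b\le\lambda\xi_k^q+H^{\sigma'}\Delta^b .
\]
The same computation with an unchanged boundary shows that repeating Step~1 can only lower the regret. With $H_{k+1}=H^{\sigma'}$ we obtain
\begin{equation}\label{eq:interior}
\Delta^q\le\lambda\xi_k^q+H_{k+1}\Delta^b\le H_{k+1}\Delta^b .
\end{equation}
Put $E_k=C_kH_k$. Then \eqref{eq:constraints} holds, the last inequality by \eqref{eq:theta}.

\medskip\noindent{\em Bottlenecks.}
The residuals before and after Step~2 are
\[
e_k=(F_{\pi_k}x_k-x_k)^b,\qquad f_k=(F_{\pi_{k+1}}x_k-x_k)^b=\mu e_k+\lambda\xi_k^b\le e_k .
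\]
By \eqref{eq:interior},
\begin{equation}\label{eq:residual}
e_{k+1}=f_k-(I-B_{k+1})\Delta^b+C_{k+1}\Delta^q\le f_k-(I-B_{k+1})\Delta^b+E_{k+1}\Delta^b .
\end{equation}
So far we have not used the form of Step~3. It gives $\Delta^b=W_{k+1}f_k$, and thus
\[
e_{k+1}\le(B_{k+1}^N+E_{k+1}W_{k+1})f_k .
\]
This matrix is non-negative and $e_0\le z_0$. By induction, $f_k\le e_k\le z_k$ for all $k$, and so $\Delta^b\le d_{k+1}$. Since $z_k\ge0$, we also have $f_k\le\lambda\xi_k^b+z_k$, whence
\[
\Delta^b=f_k+(W_{k+1}-I)f_k\le\lambda\xi_k^b+d_{k+1}.
\]
Together with \eqref{eq:interior}, these bounds give $x_{k+1}\le\mu x_k+\lambda Fx_k+\|d_{k+1}\|\one$. Therefore
\[
\|x_{k+1}^+\|\le\rho_0\|x_k^+\|+\|d_{k+1}\| .
\]
Finally, $c^\pi\ge0$ for every $\pi$. Each sweep of pass $k$ thus produces regrets that are at least $-\gamma\|x_k^-\|$, and so do the limit of the sweeps and the evaluations that follow. Hence $\|x_{k+1}^-\|\le\gamma\|x_k^-\|$. Iterating the two inequalities proves the proposition.\qed

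\subsection{The gain function: Proof of Lemma~\ref{lem:Psi}}

For $N=\infty$ the claims about $\Phi$ are immediate. For $N<\infty$ and $0\le r\le N$, put
\[
\Lambda_r(w)=\sum_{j\ge r}\gamma^{j-r}w_j+\rho^{-1}\sum_{j<r}\gamma^{N+j-r}w_j .
\]
Then $\Lambda_N=\rho^{-1}\Lambda_0$. Since $\rho\ge\gamma$, for $r<N$ we have
\[
w_r+\lambda\gamma\Lambda_{r+1}(w^{>r})\le\Lambda_r(w),\qquad\gamma\Lambda_{r+1}(w)\le\Lambda_r(w)\le\|w\|_1 .
\]
As $\Lambda_{r+1}$ is linear, induction gives $\Psi_r^n\le\Lambda_r$. So the limit is finite and solves \eqref{eq:Psi}, and $\Phi\le\Lambda_0(\one)=h$. The lower bounds follow from $\Psi_r(w)\ge w_r+\lambda\gamma\Psi_{r+1}(w^{>r})$.

Each $\Psi_0^n(\one)$ is a maximum of polynomials in $1/\rho$ with non-negative coefficients. Hence $\Phi$ is a finite, non-decreasing, convex function of $1/\rho\in(0,1/\gamma]$, and is continuous in the interior of this interval.\qed

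\subsection{Geometric decay: Proof of Proposition~\ref{prop:gain}(a)}

Let $M=h\epsilon_0/(\rho-\theta\Phi(\rho))$.

\medskip\noindent{\em The case $N=\infty$.}
Here $d_{i+1}=B_{i+1}d_{i+1}+E_id_i$. Let $s$ maximize $d_{i+1}$, and put $\alpha=\alpha_i(s)$. By \eqref{eq:constraints},
\begin{equation}\label{eq:infinite}
\|d_{i+1}\|\le\bigl[\lambda(G_i\one)(s)+\mu\gamma(1-\alpha)\bigr]\|d_{i+1}\|+\theta\alpha\|d_i\| .
\end{equation}
It follows that
\[
\|d_{i+1}\|\le\frac{\theta\alpha}{1-\gamma+\mu\gamma\alpha}\|d_i\|\le\frac{\theta}{1-\lambda\gamma}\|d_i\| .
\]
Since $\|d_1\|\le h\epsilon_0\le M\rho$, the claim follows.

\medskip\noindent{\em The case $N<\infty$.}
Write $z_i=\zeta_i+B_i^N\cdots B_1^Nz_0$, so that $\zeta_0=0$ and $\zeta_i=B_i^N\zeta_{i-1}+E_id_i\ge0$. For $0\le r\le N$, define $U_{0,r}=0$ and
\[
U_{i,r}(w)=\sum_{j\ge r}w_jB_{i+1}^{j-r}\zeta_i+\sum_{j<r}w_jB_i^{N+j-r}\zeta_{i-1},\qquad i\ge1 .
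\]
These vectors are linear in $w$, with $U_{i,0}(\one)=W_{i+1}\zeta_i$ and $U_{i,N}=U_{i-1,0}$. For $r<N$, expanding $\zeta_i$ in the term $j=r$ gives
\[
U_{i,r}(w)=w_rE_id_i+B_iU_{i,r+1}(w-w^{>r})+B_{i+1}U_{i,r+1}(w^{>r}).
\]
Substituting $B_{i+1}=\mu B_i+\lambda G_i$, we obtain
\begin{equation}\label{eq:U}
U_{i,r}(w)=w_rE_id_i+B_iU_{i,r+1}(w-\lambda w^{>r})+\lambda G_iU_{i,r+1}(w^{>r}).
\end{equation}

Suppose that $\|d_i\|\le M\rho^i$ for $1\le i<k$. We claim that
\begin{equation}\label{eq:Ubound}
\|U_{i,r}(w)\|\le\theta M\rho^i\Psi_r(w)\qquad\text{for }0\le i<k,\ 0\le r\le N,\ w\ge0 .
\end{equation}
We use induction, upward in $i$ and downward in $r$. The case $i=0$ is trivial, and the case $r=N$ follows from $U_{i,N}=U_{i-1,0}$. Let $r<N$, fix $s$, and put $\alpha=\alpha_i(s)$. At $s$, the three terms of \eqref{eq:U} are at most $\theta M\rho^i$ times
\begin{equation}\label{eq:three}
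\alpha w_r,\qquad(1-\alpha)\gamma\Psi_{r+1}(w-\lambda w^{>r}),\qquad\lambda\gamma\Psi_{r+1}(w^{>r}),
\end{equation}
respectively. By \eqref{eq:Psi} these numbers sum to at most $\Psi_r(w)$, which proves \eqref{eq:Ubound}. Since $d_k=U_{k-1,0}(\one)+W_kB_{k-1}^N\cdots B_1^Nz_0$, we get
\begin{equation}\label{eq:step}
\|d_k\|\le\theta M\rho^{k-1}\Phi(\rho)+h\epsilon_0\gamma^{k-1}.
\end{equation}
The argument so far is valid for any $M\ge0$. For our choice of $M$ the right-hand side is at most $M\rho^k$, and induction on $k$ completes the proof.\qed

\subsection{The critical case: Proof of Proposition~\ref{prop:gain}(b)}

We will show that a gain of exactly $1$ requires a row of $B_i$ to change from zero to nonzero. When $\mu>0$, this can happen only once for each row.

Note that $N\ge2$, since $N=1$ gives $\kappa=\theta<1$. For finite $N$, apply \eqref{eq:step} with $\rho=1$ and $M=\max_{i<k}\|d_i\|$ to get $\|d_k\|\le\max_{i<k}\|d_i\|+h\epsilon_0\gamma^{k-1}$. For $N=\infty$, the norms $\|d_k\|$ do not increase. In both cases $d_k$ is bounded, and so is $z_{k-1}\le d_k$.

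From now on let $M=\limsup_k\|d_k\|$, and suppose $M>0$. Shift the time index along a subsequence on which $\|d_k\|\to M$, and extract a limit by a diagonal argument. We obtain bounded data indexed by $i\in\Z$ that satisfy \eqref{eq:constraints} and the two recursions in \eqref{eq:linear}, with $\|d_i\|\le M$ for all $i$ and $\|d_0\|=M$. We claim that these data have the following property:
\begin{quote}
$(*)$ If $\|d_k\|=M$, there are $i<k$ and $s\in\B$ such that $\|d_i\|=M$, $(B_i\one)(s)=0$ and $(G_i\one)(s)>0$.
\end{quote}
Iterating $(*)$ gives infinitely many times at which some row of $B_i$ changes from zero to nonzero. This is impossible, because $\B$ is finite and $B_{i+1}\ge\mu B_i$ with $\mu>0$. It remains to prove $(*)$.

If $N=\infty$, then $\theta=1-\lambda\gamma$. For $i=k-1$, the right-hand side of \eqref{eq:infinite} is at most $(\gamma+\alpha(1-\gamma))M$. As the left-hand side is $M$, we must have $\alpha=1$, $(G_i\one)(s)=\gamma$ and $\|d_i\|=M$. This gives $(*)$.

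Let $N<\infty$. Take $\rho=1$, and define $U_{i,r}$ for all $i\in\Z$ with $z$ in place of $\zeta$. Identity \eqref{eq:U} still holds. Let $\chi$ be the supremum of $(\|U_{i,r}(w)\|-\theta M\Psi_r(w))^+/\|w\|_1$ over $i$, $r$ and nonzero $w\ge0$; it is finite. Since $\|w-\lambda w^{>r}\|_1+\lambda\|w^{>r}\|_1=\|w\|_1$, the estimate leading to \eqref{eq:three} gives $\chi\le\gamma\chi$. Hence $\|U_{i,r}(w)\|\le\theta M\Psi_r(w)$ throughout.

Call $(i,r,w,s)$ {\em tight} if $U_{i,r}(w)(s)=\theta M\Psi_r(w)$, and identify the index $(i,N)$ with $(i-1,0)$. Since $\|d_k\|=M$ and $\kappa=1$, some $(k-1,0,\one,s)$ is tight. At a tight quadruple, each of the three bounds in \eqref{eq:three} is attained, and the first two numbers add up to the maximum in \eqref{eq:Psi}.

Suppose that a quadruple is tight, that all entries of $w$ are positive, and that $\alpha_i(s)<1$. Then the second entry attains the maximum in \eqref{eq:Psi}, and $(i,r+1,w-\lambda w^{>r},s')$ is tight for some $s'$. Starting from $(k-1,0,\one,s)$, move in this way for as long as $\alpha_i(s)<1$. Along the way, $1=w_0\ge w_1\ge\dots\ge w_{N-1}>0$.

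This process stops. Otherwise, after $nN$ moves we have $r=0$ and $w_j\le\mu^n$ for $j\ge1$, and the second entry attains the maximum at every later step. Unrolling \eqref{eq:Psi} and using Lemma~\ref{lem:Psi} then gives $1\le\Psi_0(w)\le N\mu^n/(1-\gamma)$, which is false for large $n$.

We thus reach a tight $(i,r,w,s)$ with $i<k$ and $\alpha_i(s)=1$. There $(B_i\one)(s)=0$, the entry $w_r$ attains the maximum, and equality in the first bound gives $\|d_i\|=M$. If $r=N-1$, then $\Psi_{N-1}(w)=w_{N-1}$, and the preceding move required $w_{N-2}\le\gamma w_{N-1}$, which is false. So $r\le N-2$, and $\Psi_{r+1}(w^{>r})\ge w_{r+1}>0$. Equality in the third bound now gives $(G_i\one)(s)>0$, which proves $(*)$.\qed

\subsection{The safeguard: Proof of Theorem~\ref{thm:safe}}\label{app:safe}

Use the notation of Appendix~\ref{app:reduce} with $\theta=\gamma^2$, and drop the index $k+1$ on matrices. Relations \eqref{eq:interior} and \eqref{eq:residual} still hold, and now $\Delta^b=\min\{f_k,Wf_k\}$. Put $\epsilon_k=\|e_k^+\|$, so that $\Delta^b\le f_k\le\epsilon_k\one$.

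Consider the vector $f_k-\Delta^b+B\Delta^b$. At a state where $\Delta^b=f_k$, it is at most $Bf_k$. At a state where $\Delta^b=Wf_k$, it is at most $f_k-Wf_k+BWf_k=B^Nf_k$. In both cases it is at most $\epsilon_kB\one$. By \eqref{eq:residual},
\[
e_{k+1}\le\epsilon_k(B\one+E\one)\le\gamma\epsilon_k\one ,
\]
so $\epsilon_k\le\gamma^k\epsilon_0$. Moreover $\Delta^b\le f_k\le\lambda\xi_k^b+\epsilon_k\one$, and \eqref{eq:interior} gives $\Delta^q\le\lambda\xi_k^q+\epsilon_k\one$. Therefore $\|x_{k+1}^+\|\le\rho_0\|x_k^+\|+\gamma^k\epsilon_0$. The bound $\|x_{k+1}^-\|\le\gamma\|x_k^-\|$ is unchanged, since it holds for both candidates in \eqref{eq:safe}. Iterating proves the theorem.\qed

\section{Lower bounds: Proof of Proposition~\ref{prop:realize}}\label{app:lower}

We turn a stopping rule for \eqref{eq:Psi} into a tree of bottlenecks that amplifies a pulse of regret. We then connect copies of this tree in a line or in a ring.

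\subsection{Trees}

Assume first that $N<\infty$. We consider finite rooted trees in which each node $u$ has at most one {\em main} child $u0$ and at most one {\em side} child $u1$. A node without a main child is an {\em exit}. A node with a side child is a {\em fork}. A node may be both. Write the depth of $u$ as $i(u)=q(u)N+r(u)$ with $0\le r(u)<N$.

The {\em weight} $\omega(e)$ of an exit $e$ is a product with one factor for each fork $u$ that is a proper ancestor of $e$:
\begin{center}
\begin{tabular}{l|cc}
&$r(u)<r(e)$&$r(u)\ge r(e)$\\ \hline
$e$ in the subtree of $u0$&$\mu$&$1$\\
$e$ in the subtree of $u1$&$\lambda$&$0$
\end{tabular}
\end{center}
The {\em value} of a tree $\tree$ is $\Phi_\tree=\sum_e\gamma^{i(e)}\rho^{-q(e)}\omega(e)$, summed over its exits.

The iterates $\Psi^n$ are positively homogeneous, and unrolling the recursion writes $\Psi_0^n(\one)$ as the value of a tree. In this tree every node of depth less than $n-1$ has a side child, and has a main child exactly when the second entry of the maximum is selected. Hence some tree has $\Phi_\tree>\rho/\theta$. Fix such a tree for which the number of nodes plus the number of forks is smallest. It has two properties.

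\begin{enumerate}
\item[(T1)] {\em Every exit has positive weight.} Suppose $\omega(e)=0$, so that $e$ is not the root. If $e$ has a side child, make that child its main child. Otherwise delete $e$. Either change removes a zero term, and can otherwise only replace factors by $1$ or create a new exit. This contradicts minimality.
\item[(T2)] {\em If a fork $u$ is not an exit, the subtree of $u0$ contains an exit $e$ with $r(e)\le r(u)$.} Otherwise all exits in the subtree of $u0$ receive the factor $\mu$ from $u$, and by (T1) all exits in the subtree of $u1$ receive $\lambda$. Write their total contribution as $\mu X+\lambda Y$. Keeping only the better of the two subtrees, attached as the main child, contributes $\max\{X,Y\}$. This again contradicts minimality.
\end{enumerate}

If $N=\infty$, choose $n$ with $\theta\sum_{j<n}(\lambda\gamma)^j>\rho$, and let $\tree$ be a path of $n$ nodes joined by side edges. With $n$ in the role of $N$, it satisfies (T1), (T2) and $\Phi_\tree>\rho/\theta$. On copies of this path, $n$ sweeps give the same result as the exact update. We may therefore assume $N<\infty$ from here on.

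\subsection{The problem and its dynamics}

Take copies $\tree_j$ of $\tree$, all of whose nodes are bottlenecks. For each $j$, add an interior state $o_j$ whose only action leads to the root of $\tree_j$, with cost $0$ and discount $\theta/\gamma$. At a node $u$ of $\tree_j$ the actions have discount $\gamma$ and are as follows:
\begin{itemize}\itemsep0pt
\item The {\em main action} has cost $0$. It leads to $u0$, or to $o_{j-q(u)-1}$ if $u$ is an exit.
\item At a fork, the {\em side action} has a cost $c_u>0$, chosen below, and leads to $u1$.
\end{itemize}
Rewards are the negatives of the costs. The problem lies in $\cls$ and has $V^*=0$. Repeating Step~1 has no effect. Put $\bar q=1+\max_uq(u)$.

Number the sweeps so that sweep $\tau$ belongs to pass $\lfloor\tau/N\rfloor$. For a node $u$ of $\tree_j$, we refer to sweep $\tau=t+jN-i(u)$ as {\em local time} $t$. Let $y_u(t)$ be the regret at $u$ after that sweep, and let $p_u(t)$ be the probability of the side action in it. Let $Y_j(l)$ be the regret at the root of $\tree_j$ at the end of pass $j+l$, which is local time $lN+N-1$. The sweeps then read
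\begin{equation}\label{eq:local}
\begin{aligned}
y_u(t)&=(1-p_u(t))\,a_u(t)+p_u(t)\,b_u(t),\qquad b_u(t)=c_u+\gamma y_{u1}(t),\\
a_u(t)&=\begin{cases}\gamma y_{u0}(t)&\text{if $u$ is not an exit},\\
\theta\,Y_{j-q(u)-1}\bigl(\lfloor(t-r(u))/N\rfloor\bigr)&\text{if $u$ is an exit}.\end{cases}
\end{aligned}
\end{equation}
If $u$ is not a fork, then $p_u=0$ and $b_u$ is absent. At a fork, $p_u$ changes only at the {\em decision times} $t\equiv r(u)\pmod N$. At such a time $p_u(t)=\mu p_u(t-1)+\lambda$ if $b_u(t)<a_u(t)$, and $p_u(t)=\mu p_u(t-1)$ if $b_u(t)>a_u(t)$. Ties may be resolved in any way.

\subsection{Amplification of a pulse}

\begin{lemma}\label{lem:pulse}
The costs $c_u>0$ can be chosen so that, for every $Z$, there is $\delta\in(0,1)$ with the following property. Suppose that $p_u(-1)\le\delta$ at all forks of $\tree_j$, and that
\[
0\le Y_{j-m}(-1)\le\delta,\qquad\rho^{-m}\le Y_{j-m}(0)\le Z\qquad(1\le m\le\bar q).
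\]
Then $Y_j(0)\ge1$.
\end{lemma}

\begin{proof}
We first define a reference solution of \eqref{eq:local} for $-1\le t<N$. Its inputs are $Y_{j-m}(-1)=0$ and $Y_{j-m}(0)=\rho^{-m}$. At each fork we prescribe $p_u(t)=0$ for $t<r(u)$ and $p_u(t)=\lambda$ for $t\ge r(u)$. Given $\eta\ge0$, define the costs from the leaves upward by
\[
c_u=(1-\eta)\,a_u(r(u)).
\]
Let $u$ be a fork. By (T1), every exit $e$ in the subtree of $u1$ has $r(e)>r(u)$. By (T2), the same then holds for every fork in that subtree. At time $r(u)$ the subtree therefore has zero inputs and uses no side action. Thus $y_{u1}(r(u))=0$ and $b_u(r(u))=c_u$.

Take $\eta=0$ for the moment. Then $a_u=b_u$ at the only time when $p_u$ changes. Writing $\nabla y(t)=y(t)-y(t-1)$, we get
\[
\nabla y_u(t)=(1-p_u(t-1))\,\nabla a_u(t)+p_u(t-1)\,\gamma\nabla y_{u1}(t),\qquad 0\le t<N,
\]
with $a_u(-1)=y_u(-1)=0$. This linear system has one source for each exit $e$, namely the jump $\nabla a_e(r(e))=\theta\rho^{-q(e)-1}$. The jump enters $y_e$ with coefficient $1$. On its way to the root it is multiplied by $\gamma$ at each edge and by the factor from the table at each fork. Consequently
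\[
Y_j(0)=\theta\Phi_\tree/\rho>1 .
\]
All increments are non-negative, and by (T1) each jump reaches every ancestor with a positive coefficient. By (T2), $a_u(r(u))>0$ at every fork.

By continuity, we can now fix $\eta\in(0,1)$ for which the reference solution has
\begin{equation}\label{eq:strict}
Y_j(0)>1,\qquad b_u(r(u))<a_u(r(u))\quad\text{at every fork},
\end{equation}
and all $c_u$ are positive. This determines the costs.

For general inputs and general $p_u(-1)$, consider the solution of \eqref{eq:local} on $0\le t<N$ in which every fork selects the side action at time $r(u)$. It depends continuously on these data. Suppose all $p_u(-1)$ and $Y_{j-m}(-1)$ vanish. Raising the inputs $Y_{j-m}(0)$ above $\rho^{-m}$ then leaves $b_u(r(u))=c_u$ unchanged, and does not decrease $a_u(r(u))$ or $Y_j(0)$. So \eqref{eq:strict} holds. By compactness, it holds for all data allowed in the lemma once $\delta$ is small. Induction from the leaves shows that the prescribed selections are the unique greedy ones, so this solution is the actual one.
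\end{proof}

\subsection{Initial conditions and the proof of part (a)}

To prepare the initial pair, we let the passes begin at negative indices. Before pass $-\bar q$, all regrets are zero and only main actions are used; this state is stationary. At the end of each pass $j=-\bar q,\dots,-1$ we intervene, replacing the regret $Y_j(0)$ at the root of $\tree_j$ by $\max\{Y_j(0),\rho^j\}$. The values and the policy present at the start of pass $0$ are $(v_0,\pi_0)$. From then on the process is a run of Algorithm~\ref{alg}.

For part (a), use the copies $-\bar q\le j<k$, and multiply the costs in $\tree_j$ by $\rho^j$. Exits whose target is missing lead instead to an absorbing bottleneck with zero cost and zero regret. By induction on $\tau$, all $y_u$ and $p_u$ vanish at negative local times, since then $a_u=0<b_u$.

Now apply Lemma~\ref{lem:pulse} to $\tree_j$, with regrets and costs divided by $\rho^j$. The quantities that must be at most $\delta$ are zero, so $Z$ may be taken as large as needed. By induction on $j$, we get $Y_j(0)\ge\rho^j$. In particular $\|V^k-V^*\|\ge Y_{k-1}(0)\ge\rho^{k-1}$. The costs and initial values are bounded independently of $k$, and rescaling by this bound proves (a).

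\subsection{Closing the ring: proof of part (b)}

Let $\rho=1$, and use $L>\bar q$ copies indexed modulo $L$, with the same preparation. We keep the notation above for all $j\in\Z$, so that local time $t$ for the index $j+L$ is local time $t+LN$ for the index $j$. All regrets lie in $[0,Z]$, where
\[
Z=\max\Bigl\{1,\ \max_u\frac{c_u}{1-\gamma}\Bigr\}.
\]
Take the corresponding $\delta$ from Lemma~\ref{lem:pulse}. Neither $Z$ nor $\delta$ depends on $L$. We must show that each tree is nearly at rest when the pulse returns to it.

\medskip\noindent{\em Regrets do not increase behind the pulse.}
We claim that for every $j$, every $u$ and $N\le t<LN$, the quantities $a_u,b_u,y_u$ are no larger at time $t$ than at time $t-1$. We use induction on the sweep $\tau$; the claim is trivial before pass $-\bar q$.

For $b_u$, and for $a_u$ when $u$ is not an exit, the claim follows from the claim for a child, which concerns sweep $\tau-1$. At an exit, $a_u$ changes only at $t=lN+r(u)$ with $1\le l<L$. The change is $\theta(Y_{j'}(l)-Y_{j'}(l-1))$, where $j'=j-q(u)-1$. This is $\theta$ times a sum of increments at the root of $\tree_{j'}$, made in earlier sweeps and at local times in $[N,LN)$. It is therefore non-positive.

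It follows that the average of $a_u(t)$ and $b_u(t)$ with the old probability $p_u(t-1)$ is at most $y_u(t-1)$. This remains true after an intervention, which only raises the root value at local time $N-1$. Blending in a greedy action cannot increase the average, so $y_u(t)\le y_u(t-1)$, and the claim is proved. The same reasoning shows that for every node, fork or not,
\begin{equation}\label{eq:tail}
y_u(t)\le\mu\,y_u(t-1)+\lambda\,a_u(t)\qquad\text{at }t=lN+r(u),\ 1\le l<L .
\end{equation}

\medskip\noindent{\em Regrets decay geometrically.}
Let $m_l$ be the supremum of $y_u(lN+N-1)$ over all $j$ and $u$. At the time $t$ in \eqref{eq:tail}, the claim gives $y_u(t-1)\le m_{l-1}$ and $a_u(t)\le\gamma m_{l-1}$. For an exit, the latter uses $Y_{j'}(l)\le Y_{j'}(l-1)$ and $\theta\le\gamma$. Hence $m_l\le\rho_0m_{l-1}$, and
\[
m_l\le Z\rho_0^l,\qquad0\le l<L .
\]
Choose $l_0$, independently of $L$, with $Z\rho_0^{l_0}<\min_uc_u$. At the decision times with $l_0<l<L$ we have $a_u<c_u\le b_u$, so the main action is selected. Thus $p_u(LN-1)\le\mu^{L-1-l_0}$.

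\medskip\noindent{\em The pulse circulates forever.}
Fix $L>\max\{\bar q,l_0+1\}$ so large that $\mu^{L-1-l_0}\le\delta$ and $Z\rho_0^{L-1}\le\delta$. Applying the last two bounds to the index $j-L$ gives $p_u(-1)\le\delta$ in $\tree_j$ and $Y_j(-1)\le\delta$, for every $j$. The interventions ensure $Y_j(0)\ge1$ for $-\bar q\le j<0$, and Lemma~\ref{lem:pulse} extends this to all $j\ge0$ by induction. The regret at each root is therefore infinitely often at least $1$ and infinitely often at most $\delta<1$. The run has no limit, however ties are resolved.\qed

\section{Explicit thresholds: Proof of Corollary~\ref{cor}}\label{app:cor}

For finite $N$, suppose that constants $M_0,\dots,M_{N-1}$ satisfy
\begin{equation}\label{eq:super}
M_r\ge\max\{1,\gamma M_{r+1}\}+\lambda\gamma M_{r+1}\quad(r<N-1),\qquad M_{N-1}\ge\max\{1,\gamma M_0/\rho\}.
\end{equation}
Since $w^{>N-1}=0$, induction on $n$ gives $\Psi_r^n(w)\le M_r\|w\|$, and so $\Phi(\rho)\le M_0$.

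\medskip\noindent(a) If $N=1$, then $\theta\Phi=\gamma^2<\rho_0$. If $\gamma(1+\lambda)\le1$, the constants $M_r=1/(1-\lambda\gamma)\le1/\gamma$ satisfy \eqref{eq:super} for all $\rho\ge\gamma$. For $N=\infty$, this same number is $\Phi$. Hence $\theta\Phi\le\gamma\le\rho_0$, which gives $\kappa<1$ and $\rho_*=\rho_0$.

\medskip\noindent(b) By Lemma~\ref{lem:Psi}, $\kappa=\gamma^2h$.

\medskip\noindent(c) For $N=\infty$, $\kappa=\gamma^2/(1-\lambda\gamma)$. For $N=2$, \eqref{eq:sandwich} gives $\kappa\ge\gamma^2(1+\lambda\gamma)$. Suppose this lower bound is at most $1$, and let $\rho=1$. By Lemma~\ref{lem:Psi}, $\Psi_1^n(w^{>0})\le w_1$. Induction on $n$ then gives $\Psi_0^n(w)\le(1+\lambda\gamma)\|w\|$ and $\Psi_1^n(w)\le\|w\|/\gamma$. Hence $\kappa=\gamma^2(1+\lambda\gamma)\le1$.

\medskip\noindent(d) By (a), we may assume $\beta=\gamma(1+\lambda)>1$. If $\gamma\beta^{N-1}<1$, the constants $M_r=\beta^{N-1-r}/\gamma$ satisfy \eqref{eq:super} with $\rho=1$. Therefore
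\[
\kappa\le\gamma\beta^{N-1}=\gamma^N(1+\lambda)^{N-1}<1 .
\]
For $\lambda=a(1-\gamma)$ we have $\gamma^N(1+\lambda)^{N-1}=1+(a(N-1)-N)(1-\gamma)+O((1-\gamma)^2)$, which is less than $1$ for $a<N/(N-1)$ and $\gamma$ near $1$.

For the converse, select the second entry of the maximum in \eqref{eq:Psi} for $nN$ steps, and then the first. Throughout, $w_0=1$ and all entries of $w$ are at least $\mu^{nN}$. At the $n(N-1)$ steps with $r<N-1$ we have $\Psi_{r+1}(w^{>r})\ge w_{r+1}$. Hence, for fixed $n$,
\[
\kappa\ge\gamma^{nN+2}\bigl(1+n(N-1)\lambda\mu^{nN}\bigr)
=1+\bigl[n(a(N-1)-N)-2\bigr](1-\gamma)+O\bigl((1-\gamma)^2\bigr).
\]
If $a>N/(N-1)$, choose $n$ so that the bracket is positive. Then $\kappa>1$ for $\gamma$ near $1$.\qed

\end{document}
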